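# Semi-continuous flows in single-sink networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study uncapacitated networks with one demand node, one unlimited source and finite supplies at other nodes, in which some arcs must carry either nothing or at least a given amount. Angulo, Ahmed and Dey described the convex hull of feasible flows in two particular cases of a two-layer network, the semi-continuous inflow set. We show that one family of cut inequalities describes the convex hull on every network that meets two conditions. First, no semi-continuous arc lies downstream of a finite supply. Second, a semi-continuous arc downstream of another one cannot be bypassed on the way from the latter to the demand node. Both earlier descriptions are special cases. For acyclic networks in which no semi-continuous arc lies on every source-sink path, the two conditions characterize when the description is correct for all data. Under these conditions we also give a compact extended formulation whose size has optimal order in the worst case. If the second condition is weakened to require only that no semi-continuous arc lies on a cycle, then the dominant of the convex hull still has a compact formulation. Dropping either condition can make the extension complexity of the convex hull superpolynomial.

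**Keywords:** Mixed-integer programming, network flow problems, semi-continuous variables, extended formulations.

## 1 Introduction

A semi-continuous variable either vanishes or lies in an interval bounded away from zero. On an arc of a network it expresses a minimum quantity: the arc may stay idle, but once used it has to carry a prescribed amount or more. Such rules arise whenever small orders, batches or shipments are not worth making, and they make flow problems $\mathcal{NP}$-hard [10, 13].

Valid inequalities for a single constraint with semi-continuous variables were developed in [7] and [8]. Angulo, Ahmed and Dey [2] added a layer of network structure. For $N=\{1,\dots,n\}$, $d>0$ and $l,t,h\in\mathbb R^n_+$, their inflow set is

$$S(t,h)=\left\{(x,y):\ \sum_{i\in N}y_i\ge d,\quad y_i\le t_i+x_i,\quad x_i\in\{0\}\cup[l_i,\infty),\quad y_i\in\{0\}\cup[h_i,\infty)\ \ \forall i\in N\right\}.$$

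Optimization over this set is $\mathcal{NP}$-hard. The main results of [2] are inequality descriptions of $conv(S(0,h))$ and $conv(S(t,0))$ (Theorems 6 and 15 there), with extended formulations of size $O(n)$ and $O(n^2)$, respectively. We know of no later work that extends these descriptions.

In this paper we replace the two-layer network by a directed graph with arc set $A$, one unlimited source, one demand node and no arc capacities. Let $k$ be the number of semi-continuous arcs. The two conditions in the abstract are stated formally as (C1) and (C2) in Section 2. Our results are the following.

- Under (C1) and (C2), the convex hull is given by nonnegativity, the node constraints and one family of cut inequalities (Theorem 7). The network may have any depth and may contain cycles of continuous arcs. In particular, we describe $conv(S(t,h))$ whenever $t_ih_i=0$ for all $i$, which contains both theorems of [2].
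- Under the same conditions, there is an extended formulation of size $O((k+1)|A|)$. This order cannot be improved, even for $S(t,0)$ (Corollary 9 and Proposition 10).
- For acyclic networks in which no semi-continuous arc lies on every source-sink path, both conditions are necessary for the description to hold for all data (Theorem 11).
- For nonnegative costs, (C2) can be weakened to the requirement that no semi-continuous arc lies on a cycle, and a compact formulation still exists (Theorem 14).
- Without (C1), or without (C2), the convex hull can require formulations of size $2^{\Omega(\sqrt{|A|})}$ (Propositions 15 and 16).

Our inequalities extend the reverse cover inequalities of [2]. They are related to the cut description of the dominant of the path polytope [9], to cut inequalities for fixed-charge networks [14], and to knapsack-cover inequalities [6]. The proof of completeness uses dual ascent on a growing node set, as in [15], with a shrinking residual demand, as in [5]. Section 4 establishes a single-path property in the spirit of Zangwill's result for concave costs [17], although the costs induced by minimum quantities are not concave.

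Section 2 introduces the set and the inequalities. Section 3 treats the convex hull, and Section 4 treats its dominant. Section 5 contains the lower bounds outside these classes, and Section 6 closes with some remarks.

## 2 The semi-continuous single-sink set

Let $G=(V\cup\{s\},A)$ be a directed graph without loops, with a *source* $s$ that no arc enters and a *sink* $r\in V$. We assume throughout that every node is reachable from $s$ and can reach $r$. Paths are simple, and every node is reachable from itself. An arc is reachable from a node if its tail is. We write $\delta^-(R)$ and $\delta^+(R)$ for the arcs entering and leaving a node set $R$, and $\chi^Q$ for the incidence vector of a path $Q$.

The data are a demand $d>0$, supplies $t\in\mathbb R_+^V$ with $t_r=0$, and lower bounds $l\in\mathbb R^A_+$. The *excess* of $f\in\mathbb R^A$ at a node is

$$e_v(f):=t_v+f(\delta^-(v))-f(\delta^+(v))\quad(v\in V\setminus\{r\}),\qquad e_r(f):=f(\delta^-(r))-f(\delta^+(r))-d.$$

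Define

$$P:=\{f\in\mathbb R^A_+:\ e_v(f)\ge0\ \ \forall v\in V\},\qquad F:=\{f\in P:\ f_a\in\{0\}\cup[l_a,\infty)\ \ \forall a\in A\}.$$

An arc is *semi-continuous* if $l_a>0$, and *continuous* otherwise. A node is a *supply node* if $t_v>0$. The set $S(t,h)$ is the case $V=N\cup\{r\}$, with flow $x_i$ and lower bound $l_i$ on arc $(s,i)$, and flow $y_i$ and lower bound $h_i$ on arc $(i,r)$.

Imposing $e_v(f)=0$ at some nodes defines a face of $conv(F)$. Hence a description of $conv(F)$ also covers models with exact balance equations.

The *dominant* of a set $X\subseteq\mathbb R^A$ is $X+\mathbb R^A_+$. The *size* of an extended formulation is its number of inequalities, and the *extension complexity* of a polyhedron is the least such size.

We use flow decomposition in its standard form [1]. Every $f\in\mathbb R^A_+$ is a nonnegative combination of cycles and paths, in which the paths starting (ending) at a node have total weight equal to the positive part of its net outflow (inflow).

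### 2.1 Two conditions on the network

**Definition 1.** *Conditions (C1) and (C2) are as follows.*

*(C1) No semi-continuous arc is reachable from a supply node.*

*(C2) If $a$ and $b$ are semi-continuous arcs, possibly equal, and $b$ is reachable from the head of $a$, then $b$ lies on every path from the head of $a$ to $r$.*

Thus the semi-continuous arcs are arranged like a forest directed toward the sink. Continuous subnetworks may lie before, between and after them.

Let $D$ be the set of nodes reachable from $r$, from a supply node, or from the head of a semi-continuous arc. Let $U:=(V\cup\{s\})\setminus D$. Then $s\in U$, no arc goes from $D$ to $U$, and all arcs with both ends in $U$ are continuous.

**Proposition 2.** *Assume (C1) and (C2). Then no semi-continuous arc lies on a cycle or is reachable from $r$. Moreover, if $v\in D$, then every semi-continuous arc reachable from $v$ lies on every path from $v$ to $r$.*

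*Proof.* Suppose that a semi-continuous arc $b$ lies on a cycle. By (C2) with $a=b$, it lies on a path that starts at its own head, which is impossible. Since every node reaches $r$, any arc reachable from $r$ lies on a cycle. This proves the first statement.

The second statement is vacuous if $v$ is reachable from $r$ or from a supply node. Otherwise, some path $Q_1$ leads from the head of a semi-continuous arc to $v$. Let $b$ be a semi-continuous arc reachable from $v$, and let $Q_2$ be a path from $v$ to $r$. By (C2), $b$ belongs to $Q_1$ or $Q_2$. If it belonged to $Q_1$, it would lie on a cycle. $\square$

### 2.2 Valid inequalities

For $a\in A$, let

$$\lambda_a:=\max\{l_b:\ b=a\text{ or }b\text{ is reachable from the head of }a\}.$$

Note that $\lambda$ is nonincreasing along every path. Under (C1), it vanishes on every arc reachable from a supply node.

**Definition 3.** *A reverse cover is a set $R\subseteq D$ with $r\in R$ and $d_R:=d-\sum_{v\in R}t_v>0$. Its inequality is*

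$$\rho_R(f):=\sum_{a\in\delta^-(R)}\frac{f_a}{\max\{\lambda_a,d_R\}}\ \ge\ 1.\tag{1}$$

**Proposition 4.** *Under (C1) and (C2), inequality (1) is valid for $F$ for every reverse cover $R$.*

*Proof.* Let $f\in F$, and call an arc *used* if it has positive flow. Let $R'$ be the set of nodes that reach $r$ along used arcs inside $R$. Let $B$ be the set of used arcs entering $R'$. Then $B\subseteq\delta^-(R)$, and summing the excesses over $R'$ gives $f(B)\ge d_R$.

Choose $a\in B$ with $\lambda_a$ maximum. Since $\rho_R(f)\ge f(B)/\max\{\lambda_a,d_R\}$, it suffices to prove $f(B)\ge\lambda_a$. We may assume $\lambda_a>0$.

Extend $a$ to $r$ along used arcs inside $R'$. By Proposition 2, the resulting path contains an arc $b$ with $l_b=\lambda_a$, so $f_b\ge\lambda_a$. If $b=a$, we are done.

Otherwise, let $R''$ be the set of nodes that reach the tail of $b$ along used arcs inside $R'$. By (C1) and Proposition 2, $R''$ contains no supply node, and contains neither $r$ nor the head of $b$. Every used arc entering $R''$ belongs to $B$. Summing the excesses over $R''$ gives $f(B)\ge f_b\ge\lambda_a$. $\square$

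## 3 The convex hull

In Sections 3.1 and 3.2 we assume (C1) and (C2).

### 3.1 Inequality description of $conv(F)$

For a semi-continuous arc $a$, let $O_a$ consist of $a$ and the semi-continuous arcs reachable from its head. Let $\mathcal O$ be the family formed by these $k$ sets and the empty set. For $O\in\mathcal O$, let $T_O$ be the polyhedron of all $g\in P$ such that

- $g_b\ge l_b$ for all $b\in O$;
- $g_b=0$ for every semi-continuous arc $b\notin O$;
- $e_v(g)=0$ for every $v\in V$ from which a semi-continuous arc outside $O$ is reachable.

Clearly $T_O\subseteq F$. The last requirement ensures that any excess can be sent onward without opening a new semi-continuous arc. Let

$$T:=conv\Big(\bigcup_{O\in\mathcal O}T_O\Big)+\mathbb R^A_+.$$

Since each $T_O$ is a polyhedron in $\mathbb R^A_+$, the set $T$ is the dominant of the convex hull of their finitely many vertices. In particular, $T$ is a polyhedron.

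We will show that the points of $P$ satisfying (1) belong to $T$, and that $P\cap T\subseteq conv(F)$. The first step rests on the following lemma.

**Lemma 5.** *For every $c\in\mathbb R^A_+$ there exist $O\in\mathcal O$, $g\in T_O$, reverse covers $R_0\subset\dots\subset R_p$, and $\tau_0,\dots,\tau_p\ge0$ such that*

$$c^\top g=\sum_{j=0}^p\tau_jd_{R_j}\qquad\text{and}\qquad c^\top f\ge\sum_{j=0}^p\tau_jd_{R_j}\,\rho_{R_j}(f)\quad\forall f\in P.\tag{2}$$

*Proof.* We first move the costs inside $U$ to the arcs leaving $U$. For $u\in U$, let $\pi_u$ be the least cost of a path from $s$ to $u$. Every such path stays in $U$. For an arc $a=(u,v)$ with $v\in D$, set $c'_a:=c_a+\pi_u$ if $u\in U$, and $c'_a:=c_a$ otherwise.

For $f\in P$ we have

$$0\le\sum_{u\in U\setminus\{s\}}\pi_ue_u(f)=\sum_{\substack{a=(u,v)\\u,v\in U}}(\pi_v-\pi_u)f_a-\sum_{\substack{a=(u,v)\\u\in U,\ v\in D}}\pi_uf_a.$$

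As $\pi_v-\pi_u\le c_a$ for the arcs $a=(u,v)$ inside $U$, it follows that

$$c^\top f\ge\sum_{a\text{ with head in }D}c'_af_a.\tag{3}$$

Now set $R_0:=\{r\}$ and write $d_j:=d_{R_j}$. In step $j$, choose the largest $\tau_j\ge0$ such that

$$\sum_{i\le j:\ a\in\delta^-(R_i)}\frac{\tau_id_i}{\max\{\lambda_a,d_i\}}\le c'_a\qquad\forall a\in\delta^-(R_j).\tag{4}$$

The value $\tau_j=0$ is admissible by the previous steps. The maximum is finite because $\delta^-(R_j)\ne\emptyset$. Let $a_j\in\delta^-(R_j)$ attain equality in (4), and let $u_j$ be its tail. If $u_j\in U$ or $t_{u_j}\ge d_j$, stop and set $p:=j$. Otherwise, continue with the reverse cover $R_{j+1}:=R_j\cup\{u_j\}$.

Together, (3) and (4) give the inequality in (2). Also, $a_j$ enters no set after $R_j$, so its constraint in (4) is still tight at the end.

The arcs $a_0,\dots,a_p$ form a tree on $R_p\cup\{u_p\}$ directed toward $r$. The tree path from a node of $R_j$ stays in $R_j$. The tree path from any other node enters $R_j$ exactly once.

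Let $Q$ be the tree path from $u_p$. Let $b_j$ be its arc entering $R_j$, and let $\Lambda_j:=\lambda_{b_j}$. Then

$$\Lambda_0\le\dots\le\Lambda_p,\qquad d=d_0\ge\dots\ge d_p>0.$$

We construct a flow $g$ on the tree with $\rho_{R_j}(g)=1$ for all $j$. Recall that $\lambda=0$ along the tree path of any supply node.

*Case 1: $\Lambda_p<d_p$.* Send $t_v$ units from each $v\in R_p$ along its tree path, and send $d_p$ units along $Q$. The flow entering $R_j$ is $(d_j-d_p)+d_p=d_j$. It uses only arcs with $\lambda_a<d_j$. Hence $\rho_{R_j}(g)=1$. $\Diamond$

*Case 2: $\Lambda_p\ge d_p$.* By (C1), $u_p$ is not a supply node, so $u_p\in U$. Let $q$ be the least index with $\Lambda_q\ge d_q$.

If $q=0$, set $z:=d$ and use no supply. If $q\ge1$, set $z:=\max\{\Lambda_{q-1},d_q\}$. Then $d_q\le z\le d_{q-1}$, so

$$0\le d_{q-1}-z\le d_{q-1}-d_q=t_{u_{q-1}}.$$

In this case, send $t_v$ units from each $v\in R_{q-1}$ and $d_{q-1}-z$ units from $u_{q-1}$, all along tree paths.

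For either value of $q$ we have $z\le\Lambda_q$. Add $\max\{\lambda_b,z\}$ units to each arc $b$ of $Q$.

For $j\ge q$, the only flow entering $R_j$ is on $b_j$. It equals $\Lambda_j=\max\{\Lambda_j,d_j\}$, so $\rho_{R_j}(g)=1$.

For $j<q$ we have $\Lambda_j\le z$. The flow entering $R_j$ is therefore

$$(d_j-d_{q-1})+(d_{q-1}-z)+z=d_j.$$

It uses only arcs with $\lambda_a<d_j$, so again $\rho_{R_j}(g)=1$. $\Diamond$

Finally, if $u_p\in U$, send $g_{a_p}$ units from $s$ to $u_p$ along a path of cost $\pi_{u_p}$. Since all tree arcs are tight in (4),

$$c^\top g=\sum_{j}c'_{a_j}g_{a_j}=\sum_j\tau_jd_j\,\rho_{R_j}(g)=\sum_j\tau_jd_j.$$

It remains to verify that $g\in T_O$ for some $O\in\mathcal O$. No node of $V$ originates more than its supply, and the amounts placed on $Q$ are nonincreasing. No flow leaves $r$, and $\rho_{R_0}(g)=1$ shows that $r$ receives at least $d$. Thus $g\in P$.

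Let $O$ be the set of semi-continuous arcs of $Q$. Each of them carries at least its lower bound, and no other semi-continuous arc carries flow. If $O\neq\emptyset$ and $a$ is its first arc, then $O=O_a$ by Proposition 2.

A node with positive excess is $r$, a supply node, or a node of $Q$ in $D$. By (C1) and Proposition 2, all semi-continuous arcs reachable from such a node belong to $O$. Hence $g\in T_O$. $\square$

The next lemma passes from domination to exact membership.

**Lemma 6.** $P\cap T\subseteq conv(F)$.

*Proof.* Let $f\in P\cap T$. Then $f\ge\bar g$ for a convex combination $\bar g=\sum_O\mu_Og^O$ of points $g^O\in T_O$.

The net outflow of $f-\bar g\ge0$ at $v\in V$ is $e_v(\bar g)-e_v(f)\le e_v(\bar g)$. By flow decomposition,

$$f-\bar g=\Delta^0+\sum_{v\in V:\ e_v(\bar g)>0}\Delta^v.$$

Here $\Delta^0$ is a nonnegative combination of cycles and of paths starting at $s$. Each $\Delta^v$ is a nonnegative combination of paths starting at $v$, of total weight at most $e_v(\bar g)$. Define

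$$\hat g^O:=g^O+\sum_{v\in V:\ e_v(\bar g)>0}\frac{e_v(g^O)}{e_v(\bar g)}\,\Delta^v.$$

The paths added to $g^O$ that start at $v$ have total weight at most $e_v(g^O)$, so $\hat g^O\in P$. If $e_v(g^O)>0$, all semi-continuous arcs on these paths belong to $O$ and already meet their lower bounds. Thus $\hat g^O\in F$.

For all sufficiently large $M\ge1$, we have $\hat g^O+M\Delta^0\in F$. Hence $\hat g^O+\Delta^0\in conv(F)$. As each $e_v$ is affine,

$$f=\sum_O\mu_O(\hat g^O+\Delta^0)\in conv(F).\qquad\square$$

We can now prove the main theorem.

**Theorem 7.** *If (C1) and (C2) hold, then $conv(F)=P\cap T$, and this set is given by the inequalities*

$$\begin{aligned}\sum_{a\in\delta^-(R)}\frac{f_a}{\max\{\lambda_a,d_R\}}&\ge1&&\text{for every reverse cover }R,\\ e_v(f)&\ge0&&\forall v\in V,\\ f_a&\ge0&&\forall a\in A.\end{aligned}$$

*Proof.* The inequalities are valid by Proposition 4. Let $f$ satisfy them, and suppose that $f\notin T$. Since $T$ is a polyhedron that equals its own dominant, there exists $c\ge0$ with $c^\top f<c^\top g$ for all $g\in T$. However, Lemma 5 provides $g\in T$ with

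$$c^\top f\ge\sum_j\tau_jd_{R_j}\rho_{R_j}(f)\ge\sum_j\tau_jd_{R_j}=c^\top g.$$

This is a contradiction. Hence $f\in P\cap T$, and Lemma 6 gives $f\in conv(F)$. $\square$

**Corollary 8.** *If $t_ih_i=0$ for all $i\in N$, then $conv(S(t,h))$ is given by $x_i\ge0$ and $0\le y_i\le t_i+x_i$ for all $i\in N$, together with*

$$\sum_{i\in R}\frac{x_i}{\max\{l_i,h_i,d_R\}}+\sum_{i\in N\setminus R}\frac{y_i}{\max\{h_i,d_R\}}\ge1\qquad\forall R\subseteq N\text{ with }d_R>0.\tag{5}$$

*Proof.* The hypothesis is (C1). Condition (C2) holds because each $i\in N$ has a single outgoing arc and $r$ has none.

Theorem 7 gives (5) for the sets $R$ whose elements satisfy $t_i>0$ or $l_i>0$. Adding a node with $t_i=l_i=0$ to $R$ replaces $y_i$ by $x_i\ge y_i$ with the same coefficient. The remaining inequalities (5) are therefore implied. Finally, the inequality for $R=\emptyset$ implies $\sum_iy_i\ge d$. $\square$

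For $h=0$, this is Theorem 15 of [2]. For $t=0$, any $i$ with $l_i\le\max\{h_i,d\}$ can be left out of $R$, since $y_i\le x_i$. This gives the description in Theorem 6 of [2].

### 3.2 Extended formulation for $conv(F)$

Write $T_O=\{g\ge0:\ M^Og\ge m^O\}$, using $O(|A|)$ rows. Following Balas [4], consider the system

$$f\ge\sum_{O\in\mathcal O}g^O,\qquad\sum_{O\in\mathcal O}\mu_O=1,\qquad M^Og^O\ge\mu_Om^O,\quad g^O\ge0,\quad\mu_O\ge0\quad\forall O\in\mathcal O.\tag{6}$$

**Corollary 9.** *Under (C1) and (C2), system (6) together with $f\in P$ is an extended formulation of $conv(F)$ of size $O((k+1)|A|)$. For rational data, the inequalities (1) can be separated over $P$ in polynomial time.*

*Proof.* If $\mu_O>0$, then $g^O/\mu_O\in T_O$. If $\mu_O=0$, then $g^O$ is a nonnegative vector. Hence (6) projects onto $T$, and Theorem 7 gives the first statement.

Given $f\in P$, linear programming over (6) either shows $f\in T$ or produces $c\ge0$, of polynomial encoding length, with $c^\top f<c^\top g$ for all $g\in T$. In the first case, $f$ satisfies all of (1). In the second, apply the procedure of Lemma 5 to $c$. It takes at most $|V|$ steps. The $\tau_j$ solve a triangular linear system, so they have polynomial encoding length. By (2), $f$ violates the inequality of some $R_j$. $\square$

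The quadratic formulation of $conv(S(t,0))$ was reported in [2] to be too large for computation. The next result shows that quadratic size is unavoidable in general.

**Proposition 10.** *For all $k,m\ge1$, there is a set $S(t,0)$ with $n=k+m$ and with $k$ semi-continuous variables whose convex hull has extension complexity at least $km-1$.*

*Proof.* Let $N=I\cup J$, where $J=\{1,\dots,m\}$ and $I$ consists of $k$ further nodes. Set $d=m+1$. Let $(t_i,l_i)=(0,d)$ for $i\in I$, and $(t_j,l_j)=(1,0)$ for $j\in J$.

To each $(i,j)\in I\times J$ we associate a point and an inequality. The point has $x_i=d$, $y_i=d-j$, $y_1=\dots=y_j=1$, and all other entries zero. It belongs to $S(t,0)$. The inequality is (5) for $R=\{i\}\cup\{1,\dots,j-1\}$, for which $d_R=d-j+1$.

The slack of inequality $(i,j)$ at point $(i',j')$, multiplied by $d_R$, equals

$$\max\{j'-j+1,0\}\ \text{ if }i'=i,\qquad\max\{j-1-j',0\}\ \text{ if }i'\ne i.$$

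Thus the diagonal entries of this slack matrix are positive.

Suppose that both off-diagonal entries belonging to two distinct pairs $(i,j)$ and $(i',j')$ are positive. If $i=i'$, then $j'\ge j$ and $j\ge j'$, so the pairs coincide. If $i\neq i'$, then $j'<j-1$ and $j<j'-1$. Both are impossible. Hence, in any expression of the matrix as a sum of nonnegative rank-one matrices, each term covers at most one diagonal entry. At least $km$ terms are needed.

Now take an extended formulation of size $\sigma$. By Farkas' Lemma, the slack of any valid inequality is a nonnegative combination of the $\sigma$ slacks of the formulation and a constant. As in [16], this expresses the matrix as a sum of $\sigma+1$ nonnegative rank-one matrices. Hence $\sigma\ge km-1$. $\square$

These networks have $2(k+m)$ arcs, so the bound is of order $k|A|$ for $m\ge k$. In particular, the worst-case extension complexity of $conv(S(t,0))$ is $\Theta(n^2)$.

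### 3.3 Necessity of the conditions

Fix sets $A_1\subseteq A$ and $V_1\subseteq V\setminus\{r\}$. Call the data $(d,t,l)$ *admissible* if $l$ vanishes outside $A_1$ and $t$ vanishes outside $V_1$.

**Theorem 11.** *Suppose that $G$ is acyclic and that no arc of $A_1$ lies on every path from $s$ to $r$. The following are equivalent.*

1. *(C1) and (C2) hold when $A_1$ is taken as the set of semi-continuous arcs and $V_1$ as the set of supply nodes.*
2. *For all admissible data, $conv(F)$ is the set of points of $P$ satisfying (1) for every reverse cover.*
3. *For all admissible data, $conv(F)$ is obtained from $P$ by adding inequalities $c^\top f\ge c_0$ with $c\ge0$.*

*Proof.* Conditions (C1) and (C2) are inherited by subsets of $A_1$ and $V_1$. Hence statement 1 implies statement 2 by Theorem 7. Statement 2 clearly implies statement 3.

Suppose that statement 1 fails. To refute statement 3, it suffices to give admissible data and points $g\in F$ and $f\in P\setminus conv(F)$ with $f\ge g$. Below, $d=1$, and all unspecified supplies and lower bounds are zero. Note that all points in a convex representation of $f$ have their support inside that of $f$.

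*Case 1: (C1) fails.* Let $Q$ be a path that starts at some $v\in V_1$ and ends with an arc $b\in A_1$. Set $t_v=2$ and $l_b=3$. Let $Q'$ be a path from $v$ to $r$ avoiding $b$, if one exists. Otherwise, let $Q'$ be a path from $s$ to $r$ avoiding $b$. Then $g:=\chi^{Q'}\in F$ and $f:=g+\chi^Q\in P$.

Let $f'\in F$ have its support inside that of $f$. We show that $f'_b\le2$. If $Q'$ starts at $v$, then no flow leaves $s$, and the bound follows from acyclicity.

If $Q'$ starts at $s$, let $X$ be the set of tails of arcs of $Q$. The path $Q'$ misses $X$, since otherwise $v$ would reach $r$ without using $b$. Thus $f'$ sends no flow into $X$, and again $f'_b\le t_v=2$.

Therefore $f'_b=0$. Since $f_b=1$, we have $f\notin conv(F)$. $\Diamond$

*Case 2: (C2) fails for $a,b\in A_1$.* By acyclicity, $a\ne b$. Let $Q_0$ be a path from $s$ ending with $a$. Let $Q$ be a path from the head of $a$ ending with $b$. Let $Q'$ be a path from the head of $a$ to $r$ avoiding $b$. Set $l_a=2$ and $l_b=3$. Then $g:=2\chi^{Q_0}+\chi^{Q'}\in F$ and $f:=g+\chi^Q\in P$.

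By acyclicity, $Q$ and $Q'$ meet $Q_0$ only in the head of $a$. If $f'\in F$ has its support inside that of $f$, then all flow reaching $r$ or $b$ passes through $a$. Hence $f'_a\ge2$ and $f'_b\le f'_a$.

Since $f_a=2$, every point $f'$ in a convex representation of $f$ would have $f'_a=2$, and therefore $f'_b=0$. As $f_b=1$, we have $f\notin conv(F)$. $\Diamond$

In both cases statement 3 fails. $\square$

## 4 The dominant

For nonnegative costs only the dominant of $conv(F)$ matters, and (C2) can be weakened. In this section we assume (C1) and that no semi-continuous arc lies on a cycle. This includes every acyclic network with $t=0$, regardless of where its semi-continuous arcs are.

For $L\ge0$, let $G_L$ be the subgraph of arcs with $l_a\le L$. Let $\mathcal L:=\{0\}\cup\{l_a:a\in A\}$. It is convenient to regard $s$ as an additional arc with head $s$ and $l_s:=\infty$. A flow of value $z$ from a node to itself is understood to be a circulation.

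We define an acyclic digraph $H$ whose nodes are $s$, the semi-continuous arcs of $G$, and $r$. Each arc of $H$ carries a polyhedron in $\mathbb R^A_+$. In the following, $a$ is either $s$ or a semi-continuous arc.

- For every semi-continuous $b$ with $l_b<l_a$, there is an arc $(a,b)$. Its polyhedron consists of all flows of value $l_b$ in $G_{l_b}$ from the head of $a$ to the tail of $b$, with $l_b$ units added on $b$.
- For every $L\in\mathcal L$, there is an arc $(a,r)$. Its polyhedron consists of all sums $y+w$ of the following form. The vector $y$ is a flow in $G_L$ from the head of $a$ to $r$, of some value $z$ with $L\le z\le l_a$. The vector $w\ge0$ is supported on continuous arcs, and satisfies $e_r(w)+z\ge0$ and $e_v(w)\ge0$ for all $v\in V\setminus\{r\}$.

A *staircase* is a vector obtained by choosing a path from $s$ to $r$ in $H$ and adding one point from the polyhedron of each of its arcs.

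**Lemma 12.** *Every staircase dominates a point of $conv(F)$.*

*Proof.* A flow of positive value $z$ in $G_L$ dominates a convex combination of vectors $z\chi^Q$, where $Q$ is a path of $G_L$ with the same ends. A flow of value zero dominates the zero vector. So we may assume that each flow in the definition of the staircase, other than $w$, is zero or uses a single path.

The pieces then form a walk from $s$ along which the amounts are nonincreasing, and which delivers at least $z$ units to $r$. Each arc of the walk carries at least its lower bound. Adding $w$ gives a point of $F$. $\square$

**Lemma 13.** *Every $f\in F$ dominates a convex combination of staircases.*

*Proof.* Take a flow decomposition of $f$. Its paths start at $s$ or at supply nodes. Let $w$ be the weighted sum of the paths from supply nodes to $r$. Let $\mathcal Q$ be the family of paths starting at $s$, with weights $\phi_Q>0$. Let $z$ be the total weight of those that end at $r$.

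Then $e_r(w)+z\ge0$ and $e_v(w)\ge0$ for $v\neq r$, and $w$ is supported on continuous arcs by (C1). If $z=0$, then $w$ is a staircase and we are done. So assume $z>0$.

Neither the cycles nor the paths from supply nodes contain semi-continuous arcs. Hence every semi-continuous arc $b$ lying on a path of $\mathcal Q$ satisfies

$$\sum_{Q\in\mathcal Q:\ b\in Q}\phi_Q=f_b\ge l_b.$$

We build a random vector $g$ in stages, working backward from the sink.

- The first stage *starts at $r$* and has level $z$. It selects a path $Q\in\mathcal Q$ ending at $r$ with probability $\phi_Q/z$.
- A stage that *starts at an arc $b$* has level $l_b$. It selects a path $Q\in\mathcal Q$ containing $b$ with probability $\phi_Q/f_b$.

In either case, the stage traverses $Q$ backward from its starting point, including $b$ in the second case. It adds its level to $g$ on each arc traversed. It halts upon reaching $s$, or just before the first arc whose lower bound exceeds its level. In the latter event, the next stage starts at that arc.

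The levels increase strictly, so the process ends at $s$. The vector $g+w$ is a staircase, where the last arc of the path in $H$ corresponds to the largest $L\in\mathcal L$ with $L\le z$.

Fix $Q\in\mathcal Q$ and an arc $a\in Q$. Call a semi-continuous arc $b$ *relevant* if it lies on $Q$ at or after $a$, and all arcs of $Q$ from $a$ to $b$ have lower bound at most $l_b$. Call $r$ relevant if $Q$ ends at $r$, and all its arcs from $a$ onward have lower bound at most $z$. A stage that selects $Q$ can add flow to $a$ only if its starting point is relevant.

*Claim: In any run, at most one stage has a relevant starting point.*

If $r$ is relevant, then every relevant arc has lower bound at most $z$. Such an arc starts no stage.

Now suppose that two relevant arcs $b$ and $b'$ both start stages, with $b$ before $b'$ on $Q$. Then $l_b\le l_{b'}$. Since the levels increase strictly, the stage at $b$ is the earlier one. The walk built by the process therefore leads from $b'$ to $b$, while $Q$ leads from $b$ to $b'$. Thus $b$ lies on a cycle, a contradiction. $\Diamond$

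Given that a stage starts at a relevant point, the expected amount it adds to $a$ through the choice of $Q$ is either $z\cdot\phi_Q/z$ or $l_b\cdot\phi_Q/f_b$. Both are at most $\phi_Q$. By the claim, the expected amount added to $a$ through $Q$ over the whole process is also at most $\phi_Q$.

Summing over $Q$, we obtain

$$\mathbb E[g+w]\le\sum_{Q\in\mathcal Q}\phi_Q\chi^Q+w\le f.\qquad\square$$

**Theorem 14.** *If (C1) holds and no semi-continuous arc lies on a cycle, then $conv(F)+\mathbb R^A_+$ has an extended formulation of size $O((k+1)^2|A|)$. For rational data it can be constructed in polynomial time, so nonnegative linear costs can be minimized over $F$ in polynomial time.*

*Proof.* By Lemmas 12 and 13, the set in question is the dominant of the convex hull of the staircases. We combine disjunctive programming [4] with a flow formulation of the paths of $H$, as in [11].

Let $\mu$ be a unit flow from $s$ to $r$ in $H$. For each arc $\eta$ of $H$, write the system defining its polyhedron with all constant terms multiplied by $\mu_\eta$. Let $g^\eta\in\mathbb R^A_+$ be the vector it defines. Require $f\ge\sum_\eta g^\eta$.

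Every staircase extends to a solution of this system. By convexity, so does every vector dominating a convex combination of staircases.

Conversely, consider a solution. Since $H$ is acyclic, $\mu$ is a convex combination of paths. Whenever $\mu_\eta>0$, the point $g^\eta/\mu_\eta$ belongs to the polyhedron of $\eta$. Hence $\sum_{\eta:\mu_\eta>0}g^\eta$ is a convex combination of staircases. The remaining vectors $g^\eta$ are nonnegative, so $f$ dominates this combination.

Finally, $H$ has $O((k+1)^2)$ arcs, and each contributes $O(|A|)$ variables and constraints. $\square$

## 5 Complexity without the conditions

For positive integers $\omega_1,\dots,\omega_m$ and $\beta$, let

$$K(\omega,\beta):=conv\{\zeta\in\{0,1\}^m:\ \omega^\top\zeta=\beta\}.$$

Avis and Tiwary [3, Corollary 2] showed that, for infinitely many $m$, some such polytope has extension complexity $2^{\Omega(\sqrt m)}$; see also [12]. Passing to a face does not increase extension complexity. It therefore suffices to exhibit a face affinely isomorphic to $K(\omega,\beta)$. We do so by setting valid inequalities to equality in succession, each being valid on the face obtained so far.

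We first drop (C1). Proposition 1 of [2] shows $\mathcal{NP}$-hardness for $t=h$. For extension complexity, every positive finite ratio between $t$ and $h$ is an obstruction.

**Proposition 15.** *Fix $\theta\in(0,\infty)$. For infinitely many $n$, there is a set $S(t,h)$ with $l=0$ and $t=\theta h$ such that both $conv(S(t,h))$ and its dominant have extension complexity $2^{\Omega(\sqrt n)}$. The underlying networks are acyclic and satisfy (C2).*

*Proof.* Suppose first that $\theta<1$. Take $n=m$, $h=\omega$ and $d=\beta$. Every feasible point satisfies $x_i\ge(1-\theta)y_i$. Equality holds only if $(x_i,y_i)$ is $(0,0)$ or $((1-\theta)\omega_i,\omega_i)$. Therefore the valid inequalities $\sum_iy_i\ge d$ and $\sum_ix_i\ge(1-\theta)d$ together define a face affinely isomorphic to $K(\omega,\beta)$.

Now let $\theta\ge1$. For $i=1,\dots,m$, take two nodes $i0$ and $i1$, with $h_{i0}=W_i$ and $h_{i1}=W_i+\omega_i$. The numbers $W_i$ are chosen successively so that

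$$W_i>\sum_{j=1}^m\omega_j+\sum_{j<i}(t_{j0}+t_{j1}).$$

Let $d=\beta+\sum_iW_i$. Start from the face where $x=0$ and the total flow into $r$ equals $d$. We process the pairs in the order $i=m,\dots,1$.

Suppose that, in each pair $j>i$, one flow equals its lower bound and the other is zero. Then the pairs $1,\dots,i$ carry at least $W_i-\sum_j\omega_j$. This exceeds the total supply of the pairs $1,\dots,i-1$, so pair $i$ carries positive flow. Hence

$$\frac{y_{i0}}{h_{i0}}+\frac{y_{i1}}{h_{i1}}\ge1$$

is valid on the current face. Setting it to equality gives the same property for pair $i$.

On the final face, the feasible points correspond through $\zeta_i=y_{i1}/h_{i1}$ to the binary solutions of $\omega^\top\zeta=\beta$. Every such solution occurs, since $h\le t$.

In both constructions, the inequalities defining the first face have nonnegative coefficients, and every variable appears in one of them with a positive coefficient. That face is therefore also a face of the dominant. $\square$

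Next we drop (C2). By Theorem 14, the dominant of the following example has a compact formulation, although its convex hull does not.

**Proposition 16.** *There are arbitrarily large acyclic networks with $t=0$ for which $conv(F)$ has extension complexity $2^{\Omega(\sqrt{|A|})}$.*

*Proof.* Set $\omega_0:=1$ and $d:=1$. Take a path $s,v_0,v_1,\dots,v_m,r$. The arc entering $v_i$ has lower bound $1+\sum_{j\ge i}\omega_j$, and the last arc has lower bound $1$. Add two nodes $u,u'$ and the following arcs:

- $(v_i,u)$ with lower bound $\omega_i$, for $i=0,\dots,m$;
- $(u,u')$ with lower bound $\beta+1$;
- a continuous arc $(u',r)$.

On the face $f_{u'r}=0$, all arcs of the path carry flow, so their lower bounds are valid inequalities. Set them to equality. Then $f_{v_iu}\in\{0,\omega_i\}$ for each $i$ at every feasible point.

Next impose $e_{v_0}(f)=0$ and $e_u(f)=0$. Now $f_{v_0u}=1$, and $(u,u')$ carries positive flow. Hence $f_{uu'}\ge\beta+1$ is valid, and we set it to equality.

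The remaining feasible points correspond through $\zeta_i=f_{v_iu}/\omega_i$, $i=1,\dots,m$, exactly to the binary solutions of $\omega^\top\zeta=\beta$. The network has $O(m)$ arcs. $\square$

## 6 Conclusions

The two convex hull descriptions of [2] are instances of one theorem on uncapacitated single-sink networks. Under (C1) and (C2), cut inequalities describe the convex hull, they can be separated in polynomial time, and there is an extended formulation of optimal order. In the acyclic setting of Theorem 11, these conditions identify exactly the networks for which the description is always correct. For nonnegative costs, a compact formulation persists under (C1) as long as no semi-continuous arc lies on a cycle.

Our results do not cover finite arc capacities or several demand nodes. With arbitrarily many demand nodes, optimization is $\mathcal{NP}$-hard even when there are no supplies and only the arcs leaving the source are semi-continuous [2, Proposition 18]. It would be interesting to extend Theorem 14 to a fixed number of demand nodes. We have not tested the inequalities computationally.
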